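\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Lower Bounds and a Phase Transition for Least Squares\\ Training of the ReLU Maximum Score Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

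\begin{abstract}
\noindent Chen, Gao and Wen (2025) place the index parameter of a binary choice model in a ReLU output layer and train it by least squares together with a base regression. They ask whether this matches the $n^{-s/(2s+1)}$ rate of their two-step estimator. We show that in general it does not. Let the regressors have a continuous positive density on a cube. Take a spline base of dimension $K$, in their tuning range and with negligible approximation error. If $K=O(n^{1/3})$, the exact rate is $n^{-1/3}$. For larger $K$ there is a phase transition. If the conditional error density at zero exceeds one along the decision boundary, the loss repels the true parameter and the exact rate is $\sqrt{K/n}$, slower than Manski's estimator. If this density is at most one, the error is $o_p(\sqrt{K/n})$. We also give two results for general networks. With $J$ indexes and a linear margin condition, a network that is sufficiently accurate relative to its size yields exact rate $n^{-1/(J+2)}$. With one index, a network trained on a separate sample, with uniform error $o_p(n^{-1/6})$ and a consistent gradient, gives a rate no faster than $n^{-1/3}$ plus its own weighted mean absolute error on the boundary.
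\end{abstract}

\section{Introduction}

The maximum score estimator of \citet{manski75,manski85} estimates the direction $\theta_0\in\Sph$ in the binary choice model
\begin{equation}
y_i=\ind\{X_i'\theta_0\ge\epsilon_i\},\qquad \med(\epsilon_i\mid X_i)=0.\label{eq:model}
\end{equation}
With $Y_i:=y_i-\frac12$, it uses the fact that $h_0(x):=\E[Y_i\mid X_i=x]$ has the sign of $x'\theta_0$. Its rate is $n^{-1/3}$ \citep{kp90}. Under smoothness of order $s$ the optimal rate is $n^{-s/(2s+1)}$ \citep{hor92,hor93}. \citet[henceforth CGW]{cgw} reach the latter rate in two steps: they estimate $h_0$, and then maximize a ReLU-based maximum score (RMS) criterion.

CGW also propose a one-step method for deep neural networks (DNN). A base regression $f$ is passed through their RMS layer,
\begin{equation}
R_\theta f(x):=\bigl[f(x)-[-x'\theta]_+\bigr]_+-\bigl[-f(x)-[x'\theta]_+\bigr]_+,\label{eq:layer}
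\end{equation}
and $(\theta,f)$ is trained jointly by minimizing
\begin{equation}
L_n(\theta,f):=\sum_{i=1}^n\bigl(Y_i-R_\theta f(X_i)\bigr)^2.\label{eq:loss}
\end{equation}
Their Section 4.3 leaves the asymptotics of this estimator open and suggests two routes. One is to prove asymptotic equivalence with the two-step estimator, under suitable conditions on the loss, architecture and regularization. The other is to split the sample. This paper gives lower bounds that limit both routes.

To see where the difficulty lies, write $R_\theta f=R(f,x'\theta)=f+D_\theta f$ and $D_\theta f=D(f,x'\theta)$. Checking signs in \eqref{eq:layer} gives
\begin{equation}
R(a,t)=\med\{0,a,a+t\},\qquad D(a,t)=\med\{-a,0,t\}.\label{eq:median}
\end{equation}
Three effects follow. First, the layer acts only where $f(x)$ and $x'\theta$ have opposite signs. When $f=h_0$, moving $\theta$ by $\delta$ changes the fit by order $\delta$ on a wedge of width $\delta$. The population loss is therefore cubic in $\delta$, whereas the RMS criterion is quadratic. Second, when $f$ misplaces the decision boundary, the layer can repair part of the error, and it repairs more if $\theta$ is wrong in the opposite direction. This makes the loss \emph{concave} near $\theta_0$. Third, $R(\cdot,t)$ is constant between $0$ and $-t$, and observations in this dead zone cannot be overfitted. On average the dead zone is smallest at $\theta_0$, so overfitting pulls the estimator back toward the truth.

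In Section \ref{sec:binary} we compute the balance of these effects for a spline base of dimension about $K_n$. We allow the whole tuning range of CGW's rate theorem, provided the approximation error is negligible. Let $\kappa$ denote the conditional density of $\epsilon_i$ at zero along the decision boundary. Under the regularity conditions of that section, the error of the joint estimator is as follows, where $\asymp_p$ denotes exact order in probability.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $K_n=O(n^{1/3})$ & $K_n/n^{1/3}\to\infty$\\
\midrule
$\kappa>1$ & $\asymp_p n^{-1/3}$ & $\asymp_p\sqrt{K_n/n}$\\
$\kappa\le1$ & $\asymp_p n^{-1/3}$ & $o_p(\sqrt{K_n/n})$\\
\bottomrule
\end{tabular}
\end{center}
In the first row no such choice of $K_n$ improves on Manski's rate, however smooth the model is. In the upper right entry, a finite-dimensional parameter is estimated no better than the $d$-dimensional function $h_0$. We do not determine the exact rate in the lower right entry.

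We then turn to arbitrary networks, under accuracy conditions on the fitted network. Section \ref{sec:misc} treats $J$ indexes and shows that a sufficiently accurate network leads to the exact rate $n^{-1/(J+2)}$. Section \ref{sec:split} shows that sample splitting removes the third effect and keeps the second, so that the truth is repelled for every value of $\kappa$. All of these are bounds for minimizers of \eqref{eq:loss}. They are not minimax bounds for the model.

Our paper belongs to the literature on variants of maximum score. \citet{gaoxu} find phase transitions, governed by the dimension, for a two-stage estimator with an indicator criterion. \citet{chengao} develop the theory of submanifold integrals behind the two-step RMS estimator. \citet{llsw} obtain root-$n$ rates from concave surrogate criteria under additional distributional restrictions. \citet{khan13} studies joint sieve least squares in which an unknown scale function multiplies the index, so that the index affects the fit everywhere. To our knowledge, no rate has been established for \eqref{eq:loss}.

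Two other lines of work supply ideas that we use. The closest precedent for our cube-root regime is \citet{hls}. They show that least squares threshold estimation has a cubic drift and rate $n^{-1/3}$ when the true regression has a kink and continuity is not imposed. Our third effect is a local version of the covariance penalty of \citet{stein81} and \citet{efron04}, and is related to the leverage bias in \citet{cjm}. The new findings are the repulsion and its exact competition with this penalty. They contrast with the positive results for orthogonal scores in \citet{dml} and for structural output layers in \citet{flm}.

Section \ref{sec:con} concludes, and the appendix contains the proofs.

\section{Binary Choice Model with a Spline Base}\label{sec:binary}

\subsection{Setup and Main Results}

Throughout, $d\ge2$. Let $\cM:=\{z\in\cX:z'\theta_0=0\}$, and let $dz$ denote Lebesgue measure on $\cM$. We write $A_n\asymp_p r_n$ if both $A_n/r_n$ and $r_n/A_n$ are $O_p(1)$.

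\begin{assumption}\label{a:model}
The data are i.i.d.\ from model \eqref{eq:model}, and:
\begin{itemize}
\item[(a)] $X_i$ has a continuous and positive density $p$ on its support $\cX=[-\rho,\rho]^d$.
\item[(b)] $h_0$ is continuously differentiable on $\cX$ and has the sign of $x'\theta_0$.
\item[(c)] $\kappa(z):=\theta_0'\nabla h_0(z)>0$ for all $z\in\cM$.
\end{itemize}
\end{assumption}

Parts (b) and (c) follow from Assumption 1 of CGW. Under that assumption, $\kappa(z)$ is the density of $\epsilon_i$ at zero given $X_i=z$. We first record that any information about $\theta_0$ in the loss comes from restrictions on the base.

\begin{prop}\label{p:flat}
For every $\theta$:
\begin{itemize}
\item[(i)] $R_{-\theta}(f+x'\theta)=R_\theta f$.
\item[(ii)] If $\cF$ is dense in $L_2(P)$, then $\inf_{f\in\cF}\E(Y_i-R_\theta f(X_i))^2=\E(Y_i-h_0(X_i))^2$. If $\cF$ can interpolate arbitrary values at $X_1,\dots,X_n$, then $\min_{f\in\cF}L_n(\theta,f)=0$.
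\end{itemize}
\end{prop}

Part (i) is immediate from \eqref{eq:median}. For (ii), the map $f\mapsto R_\theta f$ is pointwise 1-Lipschitz. It is also onto, since it sends $g+[-x'\theta]_+\ind\{g>0\}-[x'\theta]_+\ind\{g<0\}$ to $g$.

We therefore restrict the base to a linear sieve of the kind used in CGW's two-step theory. Divide $\cX$ into $K_n=b_n^{-d}$ congruent cubes, called cells. Let $\cF_n$ be the tensor-product splines of a fixed degree, at least one, on this partition. Its dimension is asymptotic to $K_n$. Put
\[
\nu_n:=\sqrt{K_n/n},\qquad r_n:=\max\{n^{-1/3},\nu_n\}.
\]

\begin{assumption}\label{a:sieve}
(a) $b_n\to0$ and $nb_n^{2d+1}/(\log n)^2\to\infty$. (b) $\inf_{f\in\cF_n}\|f-h_0\|_\infty=o(r_n)$.
\end{assumption}

Part (a) is the tuning condition of Theorem 2 of CGW, which bounds the two-step error by $O_p(b_n^s+(nb_n)^{-1/2})$. If $h_0$ is H\"older of order $s$ and the degree is at least $s-1$, part (b) holds whenever $b_n^s=o(r_n)$. This includes every choice of $b_n$ for which their bound is $o(n^{-1/3})$.

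Let $\hat\theta$ be any minimizer over $\Sph$ of the profile loss
\[
\cP_n(\theta):=\min_{f\in\cF_n}L_n(\theta,f).
\]
By Proposition \ref{p:flat}(i), $\cP_n(-\theta)=\cP_n(\theta)$. We resolve the sign in the estimator's favor and take $\hat\theta'\theta_0\ge0$.

To describe the limit law, let $\sigma^2(x):=\mathrm{Var}(Y_i\mid X_i=x)$. For $\tau\perp\theta_0$ put $\psi_\tau(z,u):=D(\kappa(z)u,\,u+z'\tau)$. Define a function $\Psi$ and a continuous centered Gaussian process $W$ by
\begin{equation}
\Psi(\tau):=\int_\cM\!\int\psi_\tau^2\,du\,p(z)\,dz,\qquad
\E[W(\tau)W(\tilde\tau)]=\int_\cM\!\int\psi_\tau\psi_{\tilde\tau}\,du\,\sigma^2(z)p(z)\,dz.\label{eq:limit}
\end{equation}
Lemma \ref{l:oracle} shows that $\Psi-2W$ almost surely has a unique minimizer $\tau^*$, and that $\tau^*\ne0$.

\begin{thm}[Convergence Rate and Phase Transition]\label{t:main}
Under Assumptions \ref{a:model} and \ref{a:sieve}, $\|\hat\theta-\theta_0\|=O_p(r_n)$. Moreover:
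\begin{itemize}
\item[(a)] If $K_n=O(n^{1/3})$, then $\|\hat\theta-\theta_0\|\asymp_p n^{-1/3}$. If $K_n=o(n^{1/3})$, then $n^{1/3}(\hat\theta-\theta_0)\overset{d}{\to}\tau^*$.
\item[(b)] If $K_n/n^{1/3}\to\infty$ and $\kappa>1$ on $\cM$, then there is $c>0$ such that
\[
\Pr\bigl(\|\hat\theta-\theta_0\|\ge c\sqrt{K_n/n}\bigr)\to1.
\]
\item[(c)] If $K_n/n^{1/3}\to\infty$ and $\kappa\le1$ on $\cM$, then $\|\hat\theta-\theta_0\|=o_p(\sqrt{K_n/n})$.
\end{itemize}
\end{thm}

Passing to subsequences in (a) and (b) gives the following.

\begin{cor}\label{c:main}
If Assumptions \ref{a:model} and \ref{a:sieve} hold and $\kappa>1$ on $\cM$, then
\[
\|\hat\theta-\theta_0\|\asymp_p\max\bigl\{n^{-1/3},\sqrt{K_n/n}\bigr\}.
\]
\end{cor}

For example, let $X_i$ be uniform on $[-\frac12,\frac12]^4$, and let $\epsilon_i$ be an independent centered normal variable with standard deviation $\frac14$. Then $\kappa=4/\sqrt{2\pi}>1$. Use quartic splines with CGW's rate-optimal choice $b_n\asymp n^{-1/11}$ for $s=5$. Their two-step rate is $n^{-5/11}$, while the joint estimator has exact rate $n^{-7/22}$. In general, when $\kappa>1$ their rate-optimal tuning makes the joint estimator slower than Manski's for $d<s<(3d-1)/2$.

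The condition $\kappa>1$ depends on units, because the layer adds an index to a probability. Multiplying $X_i$ by a positive constant leaves $\theta_0$ unchanged and divides $\kappa$ by that constant. Hence every distribution satisfying Assumption \ref{a:model} has $\kappa>1$ after its regressors are scaled down sufficiently.

\subsection{Outline of the Asymptotic Theory}

\subsubsection{Decomposition of the Profile Loss}

We drop the subscript $n$ from $b,K,\nu,r$ and write
\[
\ell:=\log n,\quad N:=nr^3\ge1,\quad u:=x'\theta_0,\quad\delta:=\|\theta-\theta_0\|,\quad\xi_i:=Y_i-h_0(X_i).
\]
The inner product $\ip{f}{g}:=\sum_if(X_i)g(X_i)$ and its norm $\|\cdot\|_n$ are not divided by $n$. Let $\Pi$ be the least squares projection on $\cF_n$ and $H$ its kernel, so that $\Pi Y(x)=\sum_iH(x,X_i)Y_i$. We abbreviate ``with probability approaching one'' to w.p.a.1.

Let $\alpha:=C_1r\sqrt\ell$ for a large constant $C_1$. Call a nonrandom width $w$ \emph{admissible} if $\alpha=o(w)$ and $w=o(b)$. Given $w$, define
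\[
S:=\{x:|u|\le w\},\qquad \tilde f:=\Pi(h_0+\xi\ind_{S^c}).
\]
Thus $\tilde f$ is the infeasible fit obtained by deleting the noise in a strip around the boundary. Given the regressors, it is independent of that noise. We decompose
\begin{equation}
\cP_n(\theta)-\|Y-\tilde f\|_n^2=
\underbrace{-2\ip{\xi}{D_\theta\tilde f}}_{T_1(\theta)}
+\underbrace{\|D_\theta\tilde f\|_n^2+2\ip{\tilde f-h_0}{D_\theta\tilde f}}_{T_2(\theta)}
+\underbrace{\cP_n(\theta)-L_n(\theta,\tilde f)}_{T_3(\theta)}.\label{eq:decomp}
\end{equation}
At distance $r$ from $\theta_0$, the noise term $T_1$ varies by order $\sqrt N$, and the other two terms by at most order $N$.

\subsubsection{Analysis of the Refitting Term $T_3$}

The term $T_3$ is the change in the loss from letting the base fit the noise in $S$. The base cannot do so in the dead zone
\[
Z_\theta:=\{x:\tilde f(x)(\tilde f(x)+x'\theta)\le0\}.
\]
The next three lemmas are stated under Assumptions \ref{a:model} and \ref{a:sieve}.

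\begin{lem}\label{l:refit}
There is $c_0>0$ such that, for every admissible $w$ and uniformly over $\delta\le c_0w$:
\begin{itemize}
\item[(i)] W.p.a.1, $0\ge T_3(\theta)\ge-C\{Kw\ell+n(\delta+\alpha)^4/b\}$.
\item[(ii)] If $w=rn^{1/100}$, then $T_3(\theta)=-\sum_{i:X_i\in S\setminus Z_\theta}\sigma^2(X_i)H(X_i,X_i)+o_p(N)$.
\end{itemize}
\end{lem}

Applying this with successively narrower strips localizes the estimator.

\begin{lem}\label{l:rate}
$\|\hat\theta-\theta_0\|=O_p(r)$.
\end{lem}

\subsubsection{Analysis of the Drift $T_2+T_3$}

For $\tau\perp\theta_0$ let $\theta_\tau:=(1-r^2\|\tau\|^2)^{1/2}\theta_0+r\tau$. Near $z\in\cM$, the zero set of $\tilde f$ is displaced from $\cM$ by an approximately normal amount with standard deviation $r\varsigma(z)$, where
\[
\varsigma(z):=\frac{\sqrt{H(z,z)}}{2\kappa(z)r}\asymp\frac{\nu}{r}.
\]

\begin{lem}\label{l:drift}
Let $w=rn^{1/100}$. There are random variables $C_n$ such that, uniformly over bounded sets of $\tau$,
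\[
T_2(\theta_\tau)+T_3(\theta_\tau)=C_n+N\Psi_n(\tau)+o_p(N),
\]
where, with $G$ standard normal,
\[
\Psi_n(\tau):=\int_\cM\frac{\kappa^2}{1+\kappa}\,\E_G\left[\frac{|\varsigma G+z'\tau|^3}{3(1+\kappa)}-\varsigma^2|\varsigma G+z'\tau|\right]p(z)\,dz.
\]
\end{lem}

The function $\Psi_n$ is even. Let $\Phi$ be the normal distribution function and $m=z'\tau$. We have $\E|\varsigma G+m|=2\varsigma\Phi'(m/\varsigma)+m(2\Phi(m/\varsigma)-1)$, whose second derivative in $m$ is $2\Phi'(m/\varsigma)/\varsigma$. Hence
\begin{equation}
\nabla^2\Psi_n(\tau)=\int_\cM\frac{2\kappa^2}{(1+\kappa)^2}\Bigl[(1-\kappa)\,\varsigma\,\Phi'(m/\varsigma)+m\bigl(2\Phi(m/\varsigma)-1\bigr)\Bigr]zz'\,p(z)\,dz.\label{eq:hessian}
\end{equation}
At $\tau=0$ the bracket has the sign of $1-\kappa$, which is the source of the phase transition. At each $z$, the negative curvature from $T_2$ and the positive curvature from $T_3$ are in the ratio $2\kappa:(1+\kappa)$.

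\section{General Networks in Multi-Index Single-Crossing Models}\label{sec:misc}

Now let $x=(x_1,\dots,x_J)\in\R^{d\times J}$, so that $u=x'\theta_0\in\R^J$ and $\cM=\{x\in\cX:u=0\}$ has codimension $J$. The $J$-index layer in Section 4.2 of CGW is
\[
R_\theta f(x)=R\bigl(f(x),\iota(x'\theta)\bigr),\qquad\iota(t):=\min_j[t_j]_+-\min_j[-t_j]_+.
\]
We define $D_\theta f$ and $L_n$ from it as before. The following is a quantitative form of the multi-index single-crossing condition of \citet{gaoli}.

\begin{assumption}\label{a:misc}
The data $(Y_i,X_i)$ are i.i.d., $Y_i$ is bounded, and:
\begin{itemize}
\item[(a)] $X_i$ has a continuous and positive density $p$ on its support $\cX=[-\rho,\rho]^{d\times J}$.
\item[(b)] $h_0(x)=\E[Y_i\mid X_i=x]$ is continuously differentiable. The conditional variance $\sigma^2$ is continuous, and is positive on $\cM$.
\item[(c)] For some $c>0$, $h_0(x)\ge c\|u\|$ if all $u_j\ge0$, and $h_0(x)\le-c\|u\|$ if all $u_j\le0$.
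\end{itemize}
\end{assumption}

Assumption \ref{a:model} is a special case with $J=1$. Let $\kappa(z)\in(0,\infty)^J$ be the gradient of $h_0$ with respect to $u$ at $z\in\cM$. Define $\Psi$, $W$ and $\tau^*$ by \eqref{eq:limit}, now with $\psi_\tau(z,u):=D(\kappa(z)'u,\iota(u+z'\tau))$.

\begin{thm}[Accurate Networks]\label{t:misc}
Let Assumption \ref{a:misc} hold. Let $\hat f$ be any estimator taking values in a nonrandom class of pseudo-dimension at most $V_n$, where $1\le V_n\le n$. Suppose that
\begin{equation}
\sqrt{V_n\log n}\;\|\hat f-h_0\|_\infty=o_p\bigl(n^{-1/(J+2)}\bigr).\label{eq:accurate}
\end{equation}
If $\hat\theta$ minimizes $L_n(\cdot,\hat f)$ over $\Sph$, then
\[
n^{1/(J+2)}(\hat\theta-\theta_0)\overset{d}{\to}\tau^*,\qquad\Pr(\tau^*=0)=0.
\]
\end{thm}

The network may be trained on the same data, jointly with $\theta$, and with any penalty that does not involve $\theta$. ReLU networks have pseudo-dimension of order at most depth times number of weights, up to a logarithm \citep{bhlm}. Suppose that, up to logarithms, $V_n$ is $n^{dJ/(2s+dJ)}$ and the uniform error is $n^{-s/(2s+dJ)}$. Then \eqref{eq:accurate} holds for $s>d(J+4)/2$. We do not verify \eqref{eq:accurate} for a particular training method. The theorem says that if training achieves it, further smoothness does not help. CGW's two-index simulation design satisfies Assumption \ref{a:misc}, and there the rate under \eqref{eq:accurate} is $n^{-1/4}$.

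\section{DNN-Based Estimation with Sample Splitting}\label{sec:split}

We return to the binary choice model. Suppose that a network is trained on one sample by any method, and that $\theta$ is then chosen by minimizing the loss on an independent sample of size $n$. No restriction on the size of the network is needed.

\begin{thm}[Sample Splitting]\label{t:split}
Let Assumption \ref{a:model} hold. Let $\hat f$ be Lipschitz and independent of the sample, with
\[
\|\hat f-h_0\|_\infty=o_p(n^{-1/6}),\qquad\|\nabla\hat f-\nabla h_0\|_\infty=o_p(1).
\]
Let $\hat\theta$ minimize $L_n(\cdot,\hat f)$ over $\Sph$, and put $\mathcal E_n:=\int_\cM|\hat f(z)-h_0(z)|\,\|z\|^2dz$. Then
\[
\frac{n^{-1/3}+\mathcal E_n}{\|\hat\theta-\theta_0\|}=O_p(1)
\qquad\text{and}\qquad
\|\hat\theta-\theta_0\|=O_p\bigl(n^{-1/3}+\|\hat f-h_0\|_\infty\bigr).
\]
\end{thm}

The conditions are of the kind imposed in Assumptions 3 and 4 of CGW. Their two-step estimator gains from integrating the \emph{signed} first-stage error over $\cM$. Theorem \ref{t:split} has the \emph{absolute} error, so no cancellation can occur.

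For instance, let $\hat f$ be the spline regression on an independent sample of size $n$, under Assumption \ref{a:sieve} with $K_n/n^{1/3}\to\infty$. The averaging argument in the proof of Lemma \ref{l:drift} gives $\mathcal E_n\asymp_p\sqrt{K_n/n}$. When $\kappa\le1$, Theorem \ref{t:main}(c) then shows that splitting is strictly slower than joint training.

\section{Conclusion}\label{sec:con}

The RMS criterion and the squared loss of the RMS layer use the same ReLU units, but they lead to different rates. For spline bases satisfying Assumption \ref{a:sieve}, the best rate that joint training can guarantee over the model is $n^{-1/3}$, and undersmoothing can make it slower by a power of $n$. A researcher who trains the joint network should therefore not attach the two-step distribution theory to the fitted $\theta$. The exact rate in Theorem \ref{t:main}(c) remains open. So does the behavior of jointly trained nonlinear networks that violate \eqref{eq:accurate}, and of losses other than \eqref{eq:loss}.

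\appendix

\section{Main Proofs}

Constants $c,C>0$ may depend on the distribution, the spline degree, and the bounded set in which $\tau$ varies. We write $P\phi=\E\phi(X_i)$, and call $X_1,\dots,X_n$ the design.

\subsection{Preliminaries}\label{s:prelim}

\paragraph{Where the layer acts.} By \eqref{eq:median}, $R$ and $D$ are 1-Lipschitz in each argument, and $|D(a,t)|=\min(|a|,|t|)\ind\{at<0\}$. In particular $D_{\theta_0}h_0=0$.

Under Assumption \ref{a:model}, $\nabla h_0=\kappa\theta_0$ on $\cM$, and each $x\in\cX$ is within $C|u|$ of $\cM$. With compactness, this gives $c|u|\le|h_0(x)|\le C|u|$, so Assumption \ref{a:misc} holds with $J=1$.

Under Assumption \ref{a:misc} there is $C_*$ such that, for all $f$ and all $\theta\in\R^d$,
\begin{equation}
D_\theta f(x)\ne0\quad\Longrightarrow\quad\|u\|+|D_\theta f(x)|\le C_*\bigl(\delta+|f(x)-h_0(x)|\bigr).\label{eq:support}
\end{equation}
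Indeed, suppose that $f(x)>0$ and all $x_j'\theta<0$; the other case is symmetric. Then all $u_j\le C\delta$. Move $x$ a distance at most $C\delta$ toward a fixed point of $\cX$ with negative indexes, until all its indexes are nonpositive. Assumption \ref{a:misc}(c) at the new point gives $-|f(x)-h_0(x)|<h_0(x)\le-c\|u\|+C\delta$. Finally, $|D_\theta f(x)|\le\|u\|+C\delta$. For $J=1$, \eqref{eq:support} holds whenever $f(x)\,x'\theta\le0$, and hence on the dead zone.

\paragraph{Uniform bounds.} Let $\mathcal V$ be the span of the products of a polynomial of bounded degree with at most two factors from $\{h_0,f_n\}$. Here $f_n$ is a nonrandom function, needed only for Theorem \ref{t:split}. Call a function \emph{simple} if it is a sum of at most $C_0$ terms $g\ind_A$, where $g\in\mathcal V$ and $A$ is a Boolean combination of at most $C_0$ sets $\{\bar g>0\}$ with $\bar g\in\mathcal V$. The degree and $C_0$ are large fixed constants.

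\begin{lem}\label{l:uniform}
W.p.a.1, all simple $\phi$ satisfy
\begin{align}
\Bigl|\sum_i\phi(X_i)-nP\phi\Bigr|&\le C\sqrt{n\|\phi\|_\infty P|\phi|\,\ell}+C\|\phi\|_\infty\ell,\label{eq:design}\\
|\ip{\xi}{\phi}|&\le C\sqrt\ell\,\|\phi\|_n.\label{eq:noise}
\end{align}
\end{lem}

\begin{proof}
Since $\dim\mathcal V$ is bounded, the level sets of simple functions form a class of bounded VC dimension. The relative VC inequalities \citep[Theorem 5.1]{bbl} give \eqref{eq:design} for their indicators. Integrating over levels and using Cauchy--Schwarz gives the general case. Given the design, Sauer's lemma places the vectors $(\phi(X_i))_i$ in a union of $n^{O(1)}$ subspaces of bounded dimension. Apply Hoeffding's inequality to an orthonormal basis of each, and take a union bound, to obtain \eqref{eq:noise}.
\end{proof}

We also use Dudley's bound \citep[Corollary 2.2.8]{vw} in the following form. Let the $\xi_i$ be independent, centered and bounded. Let $v_t$ be nonrandom vectors, indexed by a set of diameter at most $\delta$ in $\R^d$, with $\|v_t-v_{\tilde t}\|_n\le A\|t-\tilde t\|$. Then
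\begin{equation}
\E\sup_{\|t-\tilde t\|\le\eta}|\ip{\xi}{v_t-v_{\tilde t}}|\le CA\eta\sqrt{\log(2\delta/\eta)},\qquad0<\eta\le\delta.\label{eq:chain}
\end{equation}

\paragraph{Splines.} Assumption \ref{a:sieve}(a) and $d\ge2$ imply, for large $n$,
\begin{equation}
r/b\le n^{-1/10},\qquad nr^4/b\to0,\qquad r^2\ell=o(b^3),\qquad nb^{d-1}r\ge n^{1/4}.\label{eq:orders}
\end{equation}
For $g\in\cF_n$ and a cell $Q$, put $G_Q:=\|g\ind_Q\|_n$. By \eqref{eq:design} and equivalence of norms on polynomials, w.p.a.1 the following hold for all $g$, $Q$ and $\omega\ge r$:
\begin{equation}
\begin{gathered}
\sup_Q|g|\asymp\nu G_Q,\qquad\#\{i:X_i\in Q,\ |u_i|\le\omega\}\le Cnb^{d-1}\omega,\\
\|g\ind_{Q\cap\{|u|\le\omega\}}\|_n^2\le C(\omega/b)\,G_Q^2.
\end{gathered}\label{eq:cell}
\end{equation}
The B-spline basis is stable: the squared $L_2$ norm of a spline is of order $b^d$ times the sum of its squared coefficients \citep{schu}. So $\nu^2$ times its sample Gram matrix is a matrix $\Sigma$ with spectrum in an interval $[c,C]$. Following \citet{dms}, we approximate the inverse by polynomials, writing $\Sigma^{-1}=C^{-1}\sum_k(I-\Sigma/C)^k$. The $k$th term is geometrically small and links only B-splines within distance $O(kb)$. Hence
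\begin{equation}
|H(x,y)|+b\|\nabla_xH(x,y)\|\le C\nu^2e^{-c\|x-y\|/b},\qquad\sum_iH(x,X_i)^2=H(x,x)\asymp\nu^2.\label{eq:hat}
\end{equation}
In particular $\Pi$ is bounded in sup norm, so $\|\Pi h_0-h_0\|_\infty=o(r)$.

On each cell, $\tilde f-\Pi h_0$ is a polynomial. Given the design, its values are sub-Gaussian with scale $C\nu$. Therefore $\bar e_Q:=\sup_Q|\tilde f-h_0|$ satisfies
\begin{equation}
\E[\bar e_Q^3\mid\text{design}]\le C\nu^3+o(r^3),\qquad\max_Q\bar e_Q\le\alpha\quad\text{w.p.a.1}.\label{eq:pilot}
\end{equation}
On each cell, $\tilde f$ differs from a linear Taylor polynomial of $h_0$ by at most $\alpha+o(b)=o(b)$. Markov's inequality for polynomials then gives $\|\nabla\tilde f-\nabla h_0\|_\infty=o(1)$ w.p.a.1.

Call a cell \emph{near} if it meets $\{|u|\le b\}$, and \emph{far} otherwise. There are $O(b^{1-d})$ near cells.

\paragraph{Pilots.} A \emph{pilot} is either the function $\tilde f$, or a nonrandom function $f=f_n$. In the first case let $\cG$ be generated by the design and the $\xi_i$ with $X_i\notin S$. In the second let $S=\cX$ and let $\cG$ be generated by the design. In both cases the pilot is $\cG$-measurable, and the errors in $S$ are independent and centered given $\cG$.

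For $J=1$, call a pilot $f$ \emph{regular} at scales $(r,\alpha)$ if
\[
n^{-1/3}\le r\le\alpha,\quad\alpha^2=o(r),\quad\text{and w.p.a.1}\quad\|f-h_0\|_\infty\le\alpha,\quad\|\nabla f-\nabla h_0\|_\infty=o(1).
\]
We have shown that $\tilde f$ is regular. For a regular pilot write $x=z+u\theta_0$ with $z\perp\theta_0$, and consider the segments $\{z+u\theta_0:|u|\le C\alpha\}$. Within $\cX$, the pilot increases along each segment at rate at least $c$.

Call a segment \emph{interior} if it lies in $\cX$. For any other segment meeting $\cX$, we have $z\in(1+C\alpha)\cM\setminus(1-C\alpha)\cM$, a set of measure $O(\alpha)$. With $e(z):=-f(z)/\kappa(z)$, uniformly on interior segments,
\begin{equation}
h_0=\kappa(z)u+o(|u|),\qquad f=\kappa(z)(u-e(z))+o(|u|),\qquad p=p(z)+o(1).\label{eq:line}
\end{equation}

The functions built below from a nonrandom pilot are simple. Those built from $\tilde f$ are simple on each cell and vanish on far cells. Summing over cells shows that they satisfy \eqref{eq:design} with $Cb^{1-d}\ell$ in place of $\ell$. By \eqref{eq:orders}, in both cases
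\begin{equation}
\text{\eqref{eq:design} holds with $\ell$ replaced by }\ell':=nr\cdot n^{-1/5}.\label{eq:transfer}
\end{equation}

\subsection{The Oracle Criterion and a Growth Bound}

We twice use the following fact, which follows by continuity from the independent case.

\medskip\noindent
(G) For each $\beta>0$ there are $k_0$ and $\gamma>0$ with this property: if $k_0$ jointly normal standard variables have correlations at most $\gamma$ in absolute value, then their maximum exceeds one with probability greater than $1-\beta$.

\begin{lem}\label{l:oracle}
Let Assumption \ref{a:misc} hold, and define $\theta_\tau$ with $r=n^{-1/(J+2)}$.
\begin{itemize}
\item[(i)] W.p.a.1, $\|D_\theta h_0\|_n^2\ge cn\delta^{J+2}$ for all $\theta\in\Sph$ with $\delta\ge r$.
\item[(ii)] In the topology of uniform convergence on compact sets, $\|D_{\theta_\tau}h_0\|_n^2\to\Psi(\tau)$ in probability and $\ip{\xi}{D_{\theta_\tau}h_0}\to W(\tau)$ weakly.
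\item[(iii)] Almost surely, $\Psi-2W$ has a unique minimizer, and it is not zero.
\end{itemize}
\end{lem}

\begin{proof}
Substitute $x_j=z_j+ru_j\theta_0$. As $r\to0$ we have $r^{-1}D_{\theta_\tau}h_0(x)\to\psi_\tau(z,u)$. By \eqref{eq:support}, these functions are bounded by $C\|\tau\|$ and vanish for $\|u\|>C\|\tau\|$. Dominated convergence gives $r^{-J-2}P(D_{\theta_\tau}h_0)^2\to\Psi(\tau)$ locally uniformly, and likewise gives the covariances in \eqref{eq:limit}.

Next, $\psi_\tau\ne\psi_{\tilde\tau}$ on an open set whenever $\tau\ne\tilde\tau$. After possibly exchanging the two, choose a small $y\perp\theta_0$ with $y'\tau<\min(0,y'\tilde\tau)$. Take all $z_j=y$, and all $u_j$ strictly between $\max(0,-y'\tilde\tau)$ and $-y'\tau$. Then $\psi_\tau<0=\psi_{\tilde\tau}$, and both functions are continuous.

In particular $\Psi(\tau)>0$ for $\tau\ne0$, so $P(D_\theta h_0)^2\ge c\delta^{J+2}$ for small $\delta$. For any unit $\theta\ne\theta_0$, the function $D_\theta h_0$ is nonzero where $x_j'\theta_0>0>x_j'\theta$ for all $j$. Continuity and compactness extend the bound to the sphere. Now \eqref{eq:design} gives (i) and the first half of (ii). The second half follows from Lindeberg's theorem and \eqref{eq:chain}, since $\|D_{\theta_\tau}h_0-D_{\theta_{\tilde\tau}}h_0\|_n\le C\|\tau-\tilde\tau\|$ w.p.a.1.

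For (iii), $\Psi$ is homogeneous of degree $J+2$ and $W$ is self-similar with index $(J+2)/2$. Markov's inequality on dyadic shells and the Borel--Cantelli lemma show that $\Psi-2W\to\infty$ as $\|\tau\|\to\infty$, so a minimizer exists. A continuous Gaussian process on a Euclidean space whose increments all have positive variance almost surely has at most one minimizer \citep[Lemma 2.6]{kp90}.

Finally, fix a unit $v\perp\theta_0$. For $q'<q$, the bounds on $\psi_\tau$ show that $W(qv)$ and $W(q'v)$ have correlation at most $C(q'/q)^{J/2}$ in absolute value. Apply (G) at $k_0$ small and widely separated scales. With probability above $1-\beta$, one of them satisfies $2W(qv)\ge cq^{(J+2)/2}>\Psi(qv)$, and then the minimum is negative. Since $\beta$ is arbitrary, the minimizer is almost surely not zero.
\end{proof}

For a pilot $f$ let $\bar e_i:=|f(X_i)-h_0(X_i)|$ and $I_\delta:=\{i:\|u_i\|\le C_*(\delta+\bar e_i)\}$.

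\begin{lem}\label{l:growth}
Let Assumption \ref{a:misc} hold, and let $n^{-1/(J+2)}\le r\le\bar\delta$. Suppose that w.p.a.1 $X_i\in S$ for all $i\in I_{\bar\delta}$, and that for some $A_n=O_p(1)$,
\begin{equation}
\sum_{i\in I_\delta}\bar e_i^{\,k}\le A_nn\delta^Jr^k\qquad(k=0,1,2;\ r\le\delta\le\bar\delta).\label{eq:moments}
\end{equation}
Then there is $c>0$ such that, for every $\beta>0$ and some $M$, with probability at least $1-\beta$ for large $n$,
\[
L_n(\theta,f)-L_n(\theta_0,f)\ge cn\delta^{J+2}\quad\text{for all $\theta\in\Sph$ with }Mr\le\delta\le\bar\delta.
\]
\end{lem}

\begin{proof}
Use the identity
\begin{equation}
\Gamma_n(\theta,f):=L_n(\theta,f)-\|Y-f\|_n^2=\|D_\theta f\|_n^2+2\ip{f-h_0}{D_\theta f}-2\ip{\xi}{D_\theta f}.\label{eq:Gamma}
\end{equation}
By \eqref{eq:support} and \eqref{eq:moments}, $\|D_\theta f-D_\theta h_0\|_n^2$ and $|\ip{f-h_0}{D_\theta f}|$ are at most $CA_nn\delta^{J+1}r$. The same bound holds for these quantities at $\theta_0$. By Lemma \ref{l:oracle}(i), the first two terms of \eqref{eq:Gamma} therefore increase by at least $n\delta^{J+2}(c-CA_n/M)$ from $\theta_0$ to $\theta$.

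On the ball of radius $\delta$, the map $\theta\mapsto D_\theta f$ is Lipschitz in $\|\cdot\|_n$ with constant $C\sqrt{|I_\delta|}$. We may take $A_n$ to be $\cG$-measurable. Then \eqref{eq:chain} gives
\begin{equation}
\E\Bigl[\sup_{\|\theta-\theta_0\|\le\delta}|\ip{\xi}{D_\theta f-D_{\theta_0}f}|\,\Big|\,\cG\Bigr]\le C\sqrt{A_nn\delta^{J+2}}.\label{eq:T1}
\end{equation}
Apply Markov's inequality on dyadic shells. The conditional probability that the noise term cancels half of the drift for some $\delta\ge Mr$ is at most $C\sqrt{A_n}M^{-(J+2)/2}$.
\end{proof}

The lemma applies to $\tilde f$ with $\bar\delta=c_0w$ for a small constant $c_0$. Indeed, by \eqref{eq:cell} the sum in \eqref{eq:moments} is at most $Cnb^{d-1}\sum_{Q\text{ near}}\bar e_Q^{\,k}(\delta+\bar e_Q)$, which \eqref{eq:pilot} controls. It also applies to a nonrandom $f$, with $\bar\delta=2$ and $r=\max\{n^{-1/(J+2)},\|f-h_0\|_\infty\}$.

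\subsection{Proof of Lemma \ref{l:refit}}

\begin{proof}
Work on the events of Section \ref{s:prelim}, and put $\omega:=\delta+\alpha$. For small $c_0$, \eqref{eq:support} gives $Z_\theta\subset\{|u|\le C\omega\}\subset S$. For $g\in\cF_n$ define
\[
\chi:=D_\theta(\tilde f+g)-D_\theta\tilde f,\qquad\chi^\circ:=\chi+g\ind_{Z_\theta},\qquad\zeta_\theta:=\Pi(\xi\ind_{S\setminus Z_\theta}).
\]
Then $g+\chi=R_\theta(\tilde f+g)-R_\theta\tilde f$, and each of $|\chi|$, $|g+\chi|$, $|\chi^\circ|$ is at most $|g|$. The function $R(\cdot,t)$ has slope zero between $0$ and $-t$ and slope one elsewhere. So $\chi^\circ=0$ unless $|\tilde f|\le|g|$ or $|\tilde f+x'\theta|\le|g|$.

Expand the square and use $\ip{Y-\tilde f}{g}=\ip{\xi\ind_S}{g}$ to obtain
\begin{equation}
L_n(\theta,\tilde f+g)-L_n(\theta,\tilde f)=\|g+\chi\|_n^2-2\ip{\zeta_\theta}{g}+2\,\mathrm{Rem},\label{eq:refit}
\end{equation}
where
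\[
\mathrm{Rem}:=-\ip{\xi}{\chi^\circ}+\ip{\tilde f-h_0}{\chi}+\ip{D_\theta\tilde f}{g+\chi}.
\]

\emph{Step 1: the remainder.} On a far cell, $D_\theta\tilde f=0$ and $\chi^\circ=\chi$. By \eqref{eq:support}, $\chi$ vanishes there unless $\nu G_Q\ge cb$. In that case \eqref{eq:noise} and Cauchy--Schwarz bound the cell's contribution by $C(\sqrt\ell+\alpha/\nu)G_Q\le C(\alpha/b)G_Q^2$.

On a near cell, both $\tilde f$ and $\tilde f+x'\theta$ increase at rate at least $c$ in the direction $\theta_0$. The support of $\chi^\circ$ in $Q$ therefore has volume at most $Cb^{d-1}\nu G_Q$. By \eqref{eq:design} and $nb^d=\nu^{-2}$,
\[
\|\chi^\circ\ind_Q\|_n^2\le C\nu^2G_Q^2\,(nb^{d-1}\nu G_Q+\ell)=C(\nu/b)G_Q^3+C\nu^2\ell G_Q^2.
\]
By \eqref{eq:noise} and Young's inequality, for every $\eta\in(0,1)$,
\[
|\ip{\xi}{\chi^\circ\ind_Q}|\le\eta G_Q^2+C\eta^{-3}(\nu\ell/b)^2.
\]
On $Q$, the function $\chi$ vanishes for $|u|>C(\omega+\nu G_Q)$, and $|D_\theta\tilde f|\le C\omega\ind\{|u|\le C\omega\}$. By \eqref{eq:cell}, the other two terms of Rem contribute at most
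\[
C\frac{\alpha}{b}G_Q^2+C\frac{\omega^2}{b\nu}G_Q\le\Bigl(\eta+C\frac\alpha b\Bigr)G_Q^2+\frac{C\omega^4}{\eta b^2\nu^2}.
\]
Sum over the $O(b^{1-d})=O(nb\nu^2)$ near cells and over the far cells. Since $\nu^2\ell\le C\omega^2$,
\begin{equation}
|\mathrm{Rem}|\le(2\eta+C\alpha/b)\|g\|_n^2+C\eta^{-3}n\omega^4/b.\label{eq:rem}
\end{equation}

\emph{Step 2: proof of (i).} Outside $S$, both $\tilde f$ and $x'\theta$ have the sign of $u$ and magnitude of order $|u|$. If $\chi\ne0$ at such a point, then $R_\theta(\tilde f+g)$ is zero or has the opposite sign. In that case $|g+\chi|\ge|\tilde f|\ge c|x'\theta|\ge c|\chi|$. Hence $|g|\le C|g+\chi|$ outside $S$. By \eqref{eq:cell} and $w=o(b)$, it follows that $\|g+\chi\|_n^2\ge c\|g\|_n^2$.

By \eqref{eq:noise} and \eqref{eq:cell},
\[
|\ip{\zeta_\theta}{g}|\le C\sqrt{\ell w/b}\sum_{Q\text{ near}}G_Q\le C\sqrt{Kw\ell}\,\|g\|_n,
\]
so $\|\zeta_\theta\|_n^2\le CKw\ell$. Insert these bounds and \eqref{eq:rem}, with a small fixed $\eta$, in \eqref{eq:refit}. This proves (i). It also shows that the ball
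\[
\mathcal B:=\{g\in\cF_n:\|g\|_n^2\le C(Kw\ell+nw^4/b)\}
\]
contains both the minimizing $g$ and $\zeta_\theta$.

\emph{Step 3: proof of (ii).} Let $w=rn^{1/100}$. By \eqref{eq:orders}, $nw^4/b\le Nn^{-3/50}$, and every $g\in\mathcal B$ satisfies
\[
\|g\|_n^2\le CNn^{1/100}\ell,\qquad\frac{\|g\|_\infty^2}{b^2}\le C\,\frac{nr^4}{b}\,\frac rb\,n^{1/100}\ell\le n^{-2/25}.
\]
Thus $\chi$ vanishes for $|u|>Cbn^{-1/25}$, and \eqref{eq:cell} gives $\|g+\chi\|_n^2=\|g\|_n^2+o(N)$. With $\eta=n^{-1/80}$, the bound \eqref{eq:rem} is also $o(N)$. Minimizing \eqref{eq:refit} over $\mathcal B$ yields
\[
T_3(\theta)=-\|\zeta_\theta\|_n^2+o(N).
\]

Now $\|\zeta_\theta\|_n^2=\xi'A\xi$, where $A$ is the hat matrix restricted to $\{i:X_i\in S\setminus Z_\theta\}$. Given $\cG$, this index set takes $n^{O(1)}$ values as $\theta$ varies. By \eqref{eq:cell} and \eqref{eq:hat},
\[
\|A\|_{\rm op}\le Cw/b\le Cn^{-9/100},\qquad\operatorname{tr}A\le CKw\le CNn^{1/100},
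\]
so $\|A\|_F^2\le CNn^{-2/25}$. The Hanson--Wright inequality \citep{rv} states that $\xi'A\xi$ is within $C(\|A\|_F\sqrt t+\|A\|_{\rm op}t)$ of its mean with probability at least $1-2e^{-t}$. Apply it given $\cG$ with $t=C\ell$, and take a union bound. The deviation is $o(N)$, and the mean is the sum in (ii).
\end{proof}

\subsection{Proof of Lemma \ref{l:rate}}

\begin{proof}
Let $(\hat\theta,\hat f)$ minimize $L_n$, and put $\hat g:=R_{\hat\theta}\hat f$ and $\hat\delta:=\|\hat\theta-\theta_0\|$.

\emph{Step 1: a preliminary rate.} Take $f^*\in\cF_n$ with $\|f^*-h_0\|_\infty\le r$. Then $g^*:=R_{\theta_0}f^*$ also satisfies $\|g^*-h_0\|_\infty\le r$. Optimality and \eqref{eq:noise}, applied cell by cell, give
\[
\|\hat g-h_0\|_n^2\le nr^2+2\ip{\xi}{\hat g-g^*}\le nr^2+C\sqrt{K\ell}\,\|\hat g-g^*\|_n.
\]
Hence, w.p.a.1,
\begin{equation}
\|\hat g-h_0\|_n^2\le Cnr^2\ell=o(nb^3).\label{eq:pred}
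\end{equation}

Suppose that $\hat\delta\ge r$. Let $t$ be the projection of $\hat\theta$ on $\theta_0^\perp$. Since $\hat\theta'\theta_0\ge0$, we have $\|t\|\ge\hat\delta/\sqrt2$. Choose at least $cb^{1-d}$ points $z_k\in\cM$ at mutual distances at least $b$, with $\|z_k\|\le\rho/2$ and $z_k't\ge\rho\|t\|/4$. Let $B_k$ be the open ball of radius $b/2$ around $z_k$.

By \eqref{eq:pred}, only $o(b^{1-d})$ cells have $\|(\hat g-h_0)\ind_Q\|_n^2>nb^{d+2}$. Discard the balls that meet such cells; at least half remain. We have $|\hat f|\le|\hat g-h_0|+|h_0|+|x'\hat\theta|$. On each cell meeting a remaining ball, \eqref{eq:cell} therefore gives $\sup_Q|\hat f|\le C(b+\hat\delta)$, and so $\|\nabla\hat f\|\le C(1+\hat\delta/b)$.

Put $m:=c'\min(\hat\delta,b)$ with $c'$ small, and consider the cylinder
\[
\{z+u\theta_0:z\perp\theta_0,\ \|z-z_k\|\le c'b,\ |u|\le m\}\subset B_k.
\]
On it, $x'\hat\theta\ge c\hat\delta$. Along each of its segments in the direction $\theta_0$, the oscillation of $\hat f$ is less than $c\hat\delta$. But $\hat g>0$ requires $\hat f>0$, and $\hat g<0$ requires $\hat f<-x'\hat\theta$. So $\hat g$ cannot take both signs on a segment, and $|\hat g-h_0|\ge cm$ on at least a quarter of each segment.

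By \eqref{eq:design} and \eqref{eq:orders}, each remaining cylinder contains at least $cnb^{d-1}m$ observations with this property. Thus $\|\hat g-h_0\|_n^2\ge cnm^3$. Comparing with \eqref{eq:pred} gives $\hat\delta\le C(r^2\ell)^{1/3}$ w.p.a.1.

\emph{Step 2: narrowing the strip.} Suppose that $w$ is admissible and $\hat\delta\le c_0w$ w.p.a.1. We have $\cP_n(\hat\theta)\le L_n(\theta_0,\tilde f)$. Also $n(\delta+\alpha)^4/b=o(n\delta^3)$ uniformly over $r\le\delta\le c_0w$. Lemmas \ref{l:refit}(i) and \ref{l:growth} then give
\[
\hat\delta/r=O_p\bigl((w\ell/r)^{1/3}\bigr).
\]
By Step 1 we may start with $w$ a large multiple of $(r^2\ell)^{1/3}$, for which $w/r\le Cn^{1/9}\ell$. We may then use $w=rn^{1/20}$, and then $w=rn^{1/50}$. The result is $\hat\delta=o_p(rn^{1/100})$.

\emph{Step 3.} Take $w=rn^{1/100}$. By Lemma \ref{l:refit}(ii), \eqref{eq:hat} and \eqref{eq:moments}, uniformly over $\delta\le c_0w$,
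\[
T_3(\theta)-T_3(\theta_0)\ge-C\nu^2\#\{i:X_i\in Z_{\theta_0}\}-o_p(N)\ge-O_p(N).
\]
Together with Lemma \ref{l:growth}, this gives $n\hat\delta^3=O_p(N)$.
\end{proof}

\subsection{Proof of Lemma \ref{l:drift}}

\begin{proof}
By Lemma \ref{l:refit}(ii), $T_2(\theta_\tau)+T_3(\theta_\tau)=C_n+\sum_i\phi_\tau(X_i)+o_p(N)$, where
\[
\phi_\tau(x):=(D_{\theta_\tau}\tilde f)^2+2(\tilde f-h_0)D_{\theta_\tau}\tilde f+\sigma^2(x)H(x,x)\ind_{Z_{\theta_\tau}}.
\]
We have $|\phi_\tau|\le C\alpha^2\ind\{|u|\le C\alpha\}$. By \eqref{eq:transfer}, the sum equals $nP\phi_\tau+o_p(N)$ uniformly. Segments that are not interior contribute $O(n\alpha^4)=o(N)$ to $nP\phi_\tau$.

\emph{Integration along a segment.} On an interior segment put $m:=rz'\tau$, so that $x'\theta_\tau=u+m+o(|u|)$. The integrand vanishes for $|u|>C(|e|+r)$. Use the approximations \eqref{eq:line}. The function $u\mapsto D(\kappa(u-e),u+m)$ is a tent between $-m$ and $e$, with signed height $\kappa(e+m)/(1+\kappa)$. The dead zone is the interval between the zeros of $\tilde f$ and $\tilde f+x'\theta_\tau$. Up to $o(|e|+r)$, these zeros are $e$ and $(\kappa e-m)/(1+\kappa)$. By \eqref{eq:hat} and $\sigma^2=\frac14-h_0^2$, we have $\sigma^2(x)H(x,x)=\kappa^2r^2\varsigma^2+o(r^2)$. Therefore
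\begin{equation}
\int\phi_\tau\,p\,du=\frac{\kappa^2p(z)}{1+\kappa}\left[\frac{|e+m|^3}{3(1+\kappa)}-e(e+m)|e+m|+r^2\varsigma^2|e+m|\right]+o\bigl((|e|+r)^3\bigr).\label{eq:segment}
\end{equation}
By \eqref{eq:pilot}, the remainder integrates over $z$ to $o_p(r^3)$. The main term can be integrated over all of $\cM$ at a cost of $O(\alpha^4)$.

\emph{Averaging along the boundary.} Condition on a sequence of designs satisfying \eqref{eq:cell} and \eqref{eq:hat}. For $z\in\cM$,
\[
\frac{e(z)}{r}=-\frac1{\kappa(z)r}\sum_{i:X_i\notin S}H(z,X_i)\xi_i+o(1).
\]
The summands are $O(\nu^2/r)=o(1)$, and all moments of the sum are bounded uniformly in $z$. Its variance is $\varsigma(z)^2+o(1)$. To see this, note that $S$ carries a fraction $O(w/b)$ of $\sum_iH(z,X_i)^2$, and that $\sum_iH(z,X_i)^2h_0(X_i)^2=O(\nu^2b^2)$. By \eqref{eq:hat}, the covariance at two fixed distinct points tends to zero.

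By Lindeberg's theorem, the values of $e/r$ at two distinct points are asymptotically distributed as independent normal variables with standard deviations $\varsigma$. Let $F_n(z)$ be $r^{-3}$ times the main term of \eqref{eq:segment}, minus its expectation when $e$ is replaced by $r\varsigma G$. Uniform integrability gives $\E[F_n(z)F_n(\tilde z)]\to0$ for $z\ne\tilde z$. Dominated convergence then gives $\E(\int_\cM F_n\,dz)^2\to0$. The integral is Lipschitz in $\tau$ with an $O_p(1)$ constant, so it tends to zero in probability uniformly on bounded sets.

Finally, Gaussian integration by parts gives, for every real $\mu$,
\[
\E\bigl[\varsigma G\,(\varsigma G+\mu)|\varsigma G+\mu|\bigr]=2\varsigma^2\,\E|\varsigma G+\mu|.
\]
Substituting this in \eqref{eq:segment}, with $\mu=z'\tau$, yields $\Psi_n$.
\end{proof}

\subsection{Second Differences of the Noise Term}

Let $f$ be a regular pilot at scales $(r,\alpha)$, let $N=nr^3$, and let $v\perp\theta_0$ be a unit vector. For a function $U$ of $\tau$ write
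\[
\Delta_qU(\tau):=U(\tau+qv)+U(\tau-qv)-2U(\tau).
\]
Second differences are nonnegative at a minimizer. Put $\bar D(\tau):=D(f,u+r\,x'\tau)$. By \eqref{eq:support}, for bounded $\tau$ and w.p.a.1,
\begin{equation}
\sum_i|\bar D(\tau)-D_{\theta_\tau}f|(X_i)\le Cn\alpha\cdot r^2\alpha=o(N).\label{eq:flatten}
\end{equation}

\begin{lem}\label{l:small}
Let $0<\eta\le q\le1$ be fixed.
\begin{itemize}
\item[(i)] $\sup_{\|\tau\|\le\eta}|\ip{\xi}{\Delta_q\bar D(\tau)}|=O_p(\sqrt N)$.
\item[(ii)] Suppose that $N$ is bounded. Let $U_n$ be random functions such that, for all such $\eta,q$ and uniformly over $\|\tau\|\le\eta$,
\[
\Delta_qU_n(\tau)\le Cq^2-2\ip{\xi}{\Delta_q\bar D(\tau)}+o_p(1),
\]
with $C$ independent of $\eta$ and $q$. Then
\[
\lim_{\eta\downarrow0}\limsup_n\Pr(U_n\text{ has a global minimizer with }\|\tau\|\le\eta)=0.
\]
\end{itemize}
\end{lem}

\begin{proof}
The function $D(a,\cdot)$ is affine except at $0$ and $-a$. So for $\|\tau\|\le q$, the function $\Delta_q\bar D(\tau)$ is bounded by $Cqr$ and vanishes outside $\{|u|\le Cqr\}\cup\{|f+u|\le Cqr\}$. By monotonicity along segments and \eqref{eq:transfer}, this set contains at most $Cnqr$ observations w.p.a.1.

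Put $\Xi_q:=\ip{\xi}{\Delta_q\bar D(0)}$. Counting terms and using \eqref{eq:chain} gives, for $q'\le q$,
\begin{equation}
|\mathrm{Cov}(\Xi_q,\Xi_{q'}\mid\cG)|\le Cq(q')^2N,\qquad
\E\Bigl[\sup_{\|\tau\|\le\eta}|\ip{\xi}{\Delta_q\bar D(\tau)}-\Xi_q|\,\Big|\,\cG\Bigr]\le C\eta\sqrt N.\label{eq:second}
\end{equation}
This proves (i).

We next bound the variance from below. On an interior segment put $m:=qr|z'v|$ and suppose that $f(z)\le0$; the other case is symmetric. For $-m<u<0$ we have $f\le cu<0$. There $D(f,u)=D(f,u-m)=0$, and
\[
\Delta_q\bar D(0)=D(f,u+m)=\min(|f|,u+m).
\]
This is at least $cm$ on the middle half of the interval. Integrating over $z$ and using \eqref{eq:transfer} gives $\mathrm{Var}(\Xi_q\mid\cG)\ge cq^3N$ w.p.a.1. The correlation of $\Xi_q$ and $\Xi_{q'}$ is thus at most $C\sqrt{q'/q}$ in absolute value.

Fix $\beta>0$. The summands of $\Xi_q$ are $O(r)=o(1)$, so Lindeberg's theorem applies given $\cG$. By (G) we can choose finitely many scales $q_k$, all as small as we wish, such that with limiting probability at least $1-\beta$ some $k$ has $\Xi_{q_k}\ge cq_k^{3/2}$. Take them so small that $Cq_k^2\le cq_k^{3/2}/2$.

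By \eqref{eq:second}, for sufficiently small $\eta$ the following holds with limiting probability at least $1-2\beta$: for that $k$, we have $\ip{\xi}{\Delta_{q_k}\bar D(\tau)}\ge cq_k^{3/2}/2$ for all $\|\tau\|\le\eta$. Then $\Delta_{q_k}U_n\le-cq_k^{3/2}/2+o_p(1)$ throughout this ball, so the ball contains no minimizer.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
By Lemma \ref{l:rate}, $\hat\theta=\theta_{\hat\tau}$ with $\hat\tau=O_p(1)$, and $(\hat\theta-\theta_0)/r=\hat\tau+o_p(1)$. By \eqref{eq:decomp} and Lemma \ref{l:drift}, uniformly on bounded sets,
\begin{equation}
\cP_n(\theta_\tau)=C_n'+N\Psi_n(\tau)-2\ip{\xi}{D_{\theta_\tau}\tilde f}+o_p(N),\label{eq:final}
\end{equation}
where $C_n'$ does not depend on $\tau$.

(a) Here $N$ is bounded. By \eqref{eq:hessian}, $\nabla^2\Psi_n$ is bounded on bounded sets. By \eqref{eq:flatten} and \eqref{eq:final}, Lemma \ref{l:small}(ii) applies to $U_n(\tau)=\cP_n(\theta_\tau)$. This gives the exact rate.

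If $K=o(n^{1/3})$, then $N=1$ for large $n$ and $\varsigma\to0$. Hence
\[
\Psi_n(\tau)\to\int_\cM\frac{\kappa^2|z'\tau|^3}{3(1+\kappa)^2}\,p(z)\,dz=\Psi(\tau).
\]
By \eqref{eq:cell} and \eqref{eq:pilot}, $\|D_{\theta_\tau}\tilde f-D_{\theta_\tau}h_0\|_n^2\le\sum_{i\in I_{Cr}}\bar e_i^2=o_p(1)$. Both vectors are Lipschitz in $\tau$ with $O_p(1)$ constants. By \eqref{eq:chain} given $\cG$, we may replace $\tilde f$ by $h_0$ in \eqref{eq:final}. Lemma \ref{l:oracle} and the argmax theorem \citep[Theorem 3.2.2]{vw} give $\hat\tau\overset{d}{\to}\tau^*$.

In cases (b) and (c), $N\to\infty$, $r=\nu$, and $\varsigma$ is bounded above and away from zero. By \eqref{eq:T1} and \eqref{eq:final}, uniformly on bounded sets,
\[
N^{-1}\{\cP_n(\theta_\tau)-\cP_n(\theta_0)\}=\Psi_n(\tau)-\Psi_n(0)+o_p(1).
\]
Also $\nabla\Psi_n(0)=0$, because $\Psi_n$ is even.

(b) By compactness, $\min_\cM\kappa>1$. So \eqref{eq:hessian} gives a fixed $q>0$ such that $-CI\le\nabla^2\Psi_n(\tau)\le-cI$ on $\theta_0^\perp$ for $\|\tau\|\le q$. Thus $\Psi_n(\tau)-\Psi_n(0)$ is at most $-cq^2/2$ for $\|\tau\|=q$, and at least $-C\eta^2/2$ for $\|\tau\|\le\eta$. For a small fixed $\eta$, it follows that $\Pr(\|\hat\tau\|\le\eta)\to0$.

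(c) The bracket in \eqref{eq:hessian} is now at least $cm^2$ for bounded $m$. Integrating along the ray from $0$ to $\tau$ gives $\Psi_n(\tau)-\Psi_n(0)\ge c\|\tau\|^4$ on bounded sets. Since $\hat\tau=O_p(1)$, we get $\hat\tau=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:misc}}

\begin{proof}
Let $r=n^{-1/(J+2)}$. By \eqref{eq:accurate} there is a nonrandom $\alpha\ge n^{-2}$ with $\alpha\sqrt{V_n\ell}=o(r)$ and $\|\hat f-h_0\|_\infty\le\alpha$ w.p.a.1. Consider all $f$ in the class with $\|f-h_0\|_\infty\le\alpha$, and all $\theta$ within distance $\bar\delta\ge r$ of $\theta_0$.

By \eqref{eq:support} and \eqref{eq:design}, $D_\theta f$ and $D_\theta h_0$ vanish outside a common set of at most $Cn\bar\delta^J$ observations. They are bounded by $C\bar\delta$ and differ by at most $\alpha$. So replacing $f$ by $h_0$ changes the first two terms of \eqref{eq:Gamma} by at most $Cn\bar\delta^{J+1}\alpha=o(n\bar\delta^{J+2})$.

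For the third term, apply Sauer's lemma to the pairs $(X_i,\,h_0(X_i)+k\alpha/n)$ with $|k|\le n$. This covers the functions $f$ on the sample to accuracy $\alpha/n$ with $n^{O(V_n)}$ elements. Cover the set of $\theta$ to the same accuracy with $n^{O(1)}$ points. Hoeffding's inequality and a union bound give, w.p.a.1 and for all dyadic $\bar\delta\ge r$,
\[
\sup_{f,\theta}|\ip{\xi}{D_\theta f-D_\theta h_0}|\le C\alpha\sqrt{n\bar\delta^JV_n\ell}=o\bigl((n\bar\delta^{J+2})^{1/2}\bigr).
\]
Hence, uniformly over the sphere,
\[
\Gamma_n(\theta,\hat f)=\Gamma_n(\theta,h_0)+o_p(1+n\delta^{J+2}).
\]
Lemma \ref{l:growth} with $f=h_0$ now gives $\|\hat\theta-\theta_0\|=O_p(r)$. Lemma \ref{l:oracle} and the argmax theorem give the limit law.
\end{proof}

\subsection{Proof of Theorem \ref{t:split}}

\begin{proof}
A nonnegative sequence is $O_p(1)$ exactly when, for every $M_n\to\infty$, it exceeds $M_n$ with probability tending to zero. After conditioning on $\hat f$, it therefore suffices to treat every nonrandom sequence $f=f_n$ with $\|f-h_0\|_\infty=o(n^{-1/6})$ and $\|\nabla f-\nabla h_0\|_\infty=o(1)$. The upper bound follows from Lemma \ref{l:growth}.

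For the lower bound put
\[
r:=\max\{n^{-1/3},\mathcal E_n\},\qquad\alpha:=\max\{r,\|f-h_0\|_\infty\},\qquad N:=nr^3.
\]
Then $f$ is a regular pilot at scales $(r,\alpha)$. From an orthonormal basis of $\theta_0^\perp$, choose $v$ with $\int_\cM|f(z)|(z'v)^2dz\ge\mathcal E_n/(d-1)$. Let $U_n(\tau):=L_n(\theta_\tau,f)$, and fix $q\in(0,1]$. By \eqref{eq:flatten}, uniformly over $\|\tau\|\le q$,
\[
\Delta_qU_n(\tau)=\sum_i\phi(X_i)-2\ip{\xi}{\Delta_q\bar D(\tau)}+o_p(N),\qquad
\phi:=\Delta_q\bigl[(f+\bar D-h_0)^2\bigr](\tau).
\]
Expanding the squares gives
\[
\phi=2(f+\bar D(\tau)-h_0)\,\Delta_q\bar D(\tau)+\sum_\pm\bigl(\bar D(\tau\pm qv)-\bar D(\tau)\bigr)^2.
\]
So $|\phi|\le C\alpha r$, and $|\phi|$ integrates to at most $C\alpha r^2$ on each segment. By \eqref{eq:design}, $\sum_i\phi(X_i)=nP\phi+O_p(\alpha\sqrt{N\ell})=nP\phi+o_p(N)$. Segments that are not interior contribute $O(n\alpha^2r^2)=o(N)$.

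On an interior segment define
\[
\Lambda(m):=\int\bigl(R(f,u+m)-h_0\bigr)^2p\,du,\qquad|m|\le Cr.
\]
Let $u^*=u^*(m)$ be the zero of $f+u+m$; it is Lipschitz in $m$. Away from its kinks, $\partial_tR(a,t)=\ind\{t(a+t)<0\}$. Therefore
\[
\Lambda'(m)=2\sgn(u^*+m)\int_{-m}^{u^*}(f-h_0+u+m)\,p\,du.
\]
The quantity $u^*+m$ is strictly increasing in $m$, and the integral vanishes where it changes sign. So $\Lambda'$ is Lipschitz, and almost everywhere
\[
\Lambda''(m)=2\sgn(u^*+m)\left[\int_{-m}^{u^*}p\,du+(f-h_0)p\big|_{u=-m}-h_0p\big|_{u=u^*}\frac{du^*}{dm}\right].
\]
By \eqref{eq:line}, $u^*=\kappa e/(1+\kappa)+O(|m|)+o(|e|)$. The gradient condition gives $du^*/dm=-1/(1+\kappa)+o(1)$. Up to $O(|m|)+o(|e|)$, the bracket thus equals
\[
p(z)\left[\frac{\kappa e}{1+\kappa}-\kappa e+\frac{\kappa^2e}{(1+\kappa)^2}\right]=-\frac{\kappa^3p(z)}{(1+\kappa)^2}\,e.
\]
Moreover $\sgn(u^*+m)=\sgn e$ unless $|e|\le C|m|$. Hence
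\[
\Lambda''(m)\le-c|f(z)|+C|m|.
\]

The integral of $\phi p$ on the segment is the second difference of $\Lambda$ at $rz'\tau$ with step $qrz'v$. It is therefore at most $(qrz'v)^2(-c|f(z)|+Cqr)$. Integrate over $z$, noting that the omitted segments change $\int_\cM|f|(z'v)^2dz$ by $O(\alpha^2)=o(r)$. We obtain, uniformly over $\|\tau\|\le q$,
\begin{equation}
\Delta_qU_n(\tau)\le Nq^2\bigl(-c\,\mathcal E_n/r+Cq\bigr)-2\ip{\xi}{\Delta_q\bar D(\tau)}+o_p(N).\label{eq:concave}
\end{equation}

By passing to subsequences, we may assume that $N$ is bounded or that $N\to\infty$. In the first case, \eqref{eq:concave} and Lemma \ref{l:small}(ii) give $r/\|\hat\theta-\theta_0\|=O_p(1)$. In the second case $r=\mathcal E_n$ for large $n$. Fix $q<c/(2C)$. By Lemma \ref{l:small}(i), w.p.a.1 the right side of \eqref{eq:concave} is negative for all $\|\tau\|\le q$. No such $\tau$ is a minimizer, so $\|\hat\theta-\theta_0\|\ge qr$ w.p.a.1.
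\end{proof}

\end{document}
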